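\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\uw}{\underline{w}}

\title{A Short Comparison Proof of the A Posteriori\\ Truncation Bounds for
Markov Chain\\ Equilibrium Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the gradient of an equilibrium reward is computed on a finite part of the
state space of a Markov chain, one wants a computable bound on the truncation
error. Mahdian and Glynn (2025) obtained such a bound by cutting a likelihood
ratio representation at two stopping times and estimating five remainder terms.
We give a short proof with no path decomposition. Its one device is to join a
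Lyapunov function to a solution of the truncated system by taking their
pointwise minimum. Two applications of this device give the bound. The theorem
as originally printed omits two boundary transitions, and three-state examples
show that either omission makes it false. We prove it with these transitions
restored and with the constants otherwise unchanged. The proof also covers
rewards of either sign.
\end{abstract}

\section{Introduction}

Consider a Markov chain $X=(X_n:n\ge0)$ on a finite or countable set $S$, whose
transition matrix $P(\theta)$ is irreducible and recurrent for each $\theta$ in
an open interval $\Theta$. Fix a state $z$, and write
$\tau(z)=\inf\{n\ge1:X_n=z\}$. In the positive recurrent case, the equilibrium
mean of a reward $r\ge0$ is the ratio
\begin{equation}\label{eq:ratio}
 \alpha(\theta)=\frac{\mathbb E^\theta_z\sum_{j=0}^{\tau(z)-1}r(X_j)}
 {\mathbb E^\theta_z\,\tau(z)}.
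\end{equation}
To enclose $\alpha'(\theta_0)$ in an interval, it is therefore enough to enclose
two expected cycle rewards and their derivatives. Killing the chain when it
leaves a finite set $A$ replaces these quantities by solutions of finite linear
systems. The problem is to bound what is lost by the killing.

For the cycle rewards themselves, \citet{GZ} and \citet{MGL} give a posteriori
bounds, using a Lyapunov function to control excursions outside $A$; see also
\citet{IG}. The bound for the derivatives is the main result (Theorem~2) of
\citet{MG}, hereafter MG, and theirs is the only proof of it that we know. They
first prove a general truncation bound for non-negative linear systems. They
then write the derivative as a likelihood ratio expectation, cut the path at its
exit from $A$ and at its next visit to a smaller set $K$, and estimate five
remainders separately. Each of the two stages leads to an inequality with an
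unknown norm on both sides, which can be solved provided that the norm is finite.

We replace both stages by one comparison statement, Proposition~\ref{prop:comp}.
A Lyapunov function is a supersolution outside $K$, and a truncated solution is
an exact solution inside $A$. Under a condition that is checked on the finite
set $K-\{z\}$, the smaller of the two is a supersolution everywhere. The
constants of MG satisfy this condition, so their theorem follows by two
substitutions. No stopping times or likelihood ratios enter the argument, and
finiteness is part of its conclusion.

The ingredients are not new. Pasting supersolutions by a minimum is a classical
device of potential theory; see \citet{KSK} for that theory in the setting of
Markov chains. The fact that the derivative solves the original linear system
with a new forcing term, and can be bounded by a second Lyapunov function, is
used by \citet{RG}. The approximations and the form of the bounds are those of
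MG. What we add is the proof, together with a correction: the printed statement
in MG leaves out the derivative of the step that exits $A$ and of the step that
re-enters $K$. Remark~\ref{rem:MG} identifies the two changes, and
Section~\ref{sec:examples} shows that each is needed.

\section{The Cycle Rewards and Their Truncations}

Let $z\in K\subseteq A\subseteq S$ with $A$ finite, and put
\[
 \Lambda=S-\{z\},\qquad \kappa=A-\{z\},\qquad K'=K-\{z\},\qquad \beta=S-K.
\]
The sets $\kappa$ and $\beta$ cover $\Lambda$, with $\kappa-\beta=K'$ and
$\beta-\kappa=A^c$. Functions on $\Lambda$ are column vectors, and $e$ is the
constant function $1$. Inequalities, minima and absolute values are entrywise,
and $0\cdot\infty=0$. We write $\|g\|=\max_{x\in K'}|g(x)|$, which is $0$ if
$K'$ is empty.

Assume that the entries of $P(\theta)$ are differentiable at $\theta_0$. Let $G$
and $D$ be the restrictions of $P(\theta_0)$ and $P'(\theta_0)$ to
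$\Lambda\times\Lambda$. Since $z$ is reached almost surely from every state,
\begin{equation}\label{eq:G}
 G\ge0,\qquad Ge\le e,\qquad G^ne\to0\quad\text{pointwise}.
\end{equation}
These are the only properties of the chain that the proof uses. They imply that
the powers of the finite block $G_{\kappa\kappa}$ tend to $0$. Put
$R=\sum_{n\ge0}G^n$, and let $N$ be the matrix
$(I-G_{\kappa\kappa})^{-1}=\sum_{n\ge0}G_{\kappa\kappa}^n$, extended by zeros to
$\Lambda\times\Lambda$. Thus $0\le N\le R$.

For a reward $f$, the exact quantities and their truncations are
\begin{equation}\label{eq:w}
 w=Rf,\qquad w'=R(Dw),\qquad \uw=Nf,\qquad \uw'=N(D\uw).
\end{equation}
Here $w(x)$ is the expected reward collected from $x$ before reaching $z$. The
formula for $w'$ is its definition in (4.3) of MG. That it equals the derivative
of $w$ in $\theta$ is a standing regularity assumption there; \citet{RG} give
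sufficient conditions. We need that assumption only in Section~\ref{sec:alpha}.

Define a non-negative matrix $H$ by
\[
 H\phi=(I-G_{\kappa\kappa})^{-1}G_{\kappa A^c}\,\phi_{A^c}\ \text{ on }\kappa,
 \qquad H\phi=\phi\ \text{ on }A^c .
\]
If $\phi\ge0$ and $G\phi$ is finite, then $U=Nh+H\phi$ solves the truncated
system with forcing term $h$ and boundary values $\phi$:
\begin{equation}\label{eq:U}
 U=h+GU\ \text{ on }\kappa,\qquad U=\phi\ \text{ on }A^c .
\end{equation}
Finally, put $p=He$ and $\rho=\|p\|$. The number $p(x)$ is the probability,
starting from $x$, of reaching $A^c$ before $z$.

\section{A Comparison Bound for Truncated Linear Systems}

\begin{proposition}\label{prop:comp}
Suppose that $\rho<1$, and that $h:\Lambda\to\mathbb R$ and
$\phi:\Lambda\to[0,\infty)$ satisfy
\begin{equation}\label{eq:hyp}
 |h|+G\phi\le\phi\ \text{ on }\beta,\qquad |Nh|+H\phi\le\phi\ \text{ on }K'.
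\end{equation}
Then $R|h|$ is finite, $|Rh|\le\phi$, and $|Rh-Nh|\le H\phi$.
\end{proposition}

\begin{proof}
By \eqref{eq:hyp}, $G\phi$ is finite on both $\beta$ and $K'$. Put $U=Nh+H\phi$
and $W=\min(U,\phi)$. Since $G\ge0$, \eqref{eq:U} and \eqref{eq:hyp} give
\[
 h+GW\le U\ \text{ on }\kappa,\qquad h+GW\le\phi\ \text{ on }\beta.
\]
On $\kappa\cap\beta$ both inequalities hold. On $K'$ the first holds, and $W=U$
by \eqref{eq:hyp}. On $A^c$ the second holds, and $W=\phi$ by \eqref{eq:U}.
Hence $h+GW\le W$ on all of $\Lambda$. Provided that $h\ge0$ or $R|h|<\infty$,
we may iterate to get
\begin{equation}\label{eq:iterate}
 \sum_{k=0}^{n-1}G^kh+G^nW\le W,\qquad n\ge1.
\end{equation}
If $h\ge0$, then $W\ge0$, and so $Rh\le W<\infty$.

Now let $h$ have either sign. The pair $(|h|,\phi+te)$ satisfies \eqref{eq:hyp}
for large $t$, because $Ge\le e$ and $He\le\rho<1$ on the finite set $K'$. The
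case just treated shows that $R|h|<\infty$. Moreover $W\ge-Ce$ with
$C=\max|Nh|<\infty$, and $G^ne\to0$. So \eqref{eq:iterate} again gives
$Rh\le W=\min(Nh+H\phi,\phi)$. Applying this to $-h$ as well completes the proof.
\end{proof}

\begin{remark}
The case $h\ge0$ used only that $G\ge0$ and $G_{\kappa\kappa}^n\to0$. It
therefore also gives Theorem~1 of MG, which concerns any such matrix, although
we shall not need that result. In that theorem $v,\nu\ge0$ satisfy $|h|+Gv\le v$
and $G\nu\le\nu$ on $\beta$, while on $K'$ one sets $v=0$ and takes $\nu$ to be
a positive weight. Write $\|g\|_\nu=\|g/\nu\|$, suppose that $\|H\nu\|_\nu<1$,
and suppose that $m(h)=\|N|h|+Hv\|_\nu/(1-\|H\nu\|_\nu)$ is finite. Then
$(|h|,v+m(h)\nu)$ satisfies \eqref{eq:hyp}, and hence
\[
 |Rh-Nh|\le(R-N)|h|\le Hv+m(h)H\nu .
\]
\end{remark}

\section{Error Bounds for the Truncated Rewards and Derivatives}

Let $v,\tilde v,\tilde\nu:\Lambda\to[0,\infty)$ vanish on $K'$ and satisfy the
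Lyapunov inequalities
\begin{equation}\label{eq:drift}
 |f|+Gv\le v,\qquad |D|v+G\tilde v\le\tilde v,\qquad
 |D|e+G\tilde\nu\le\tilde\nu\qquad\text{on }\beta.
\end{equation}
For $\rho<1$, define
\begin{gather*}
 m=\frac{\|\,|\uw|+Hv\|}{1-\rho},\qquad M=\|\,|\uw|+Hv+mp\|,\\
 s=N|D|Hv+MN|D|p+H\tilde v+MH\tilde\nu+\|\uw'\|\,p,\qquad
 \tilde m=\frac{\|s\|}{1-\rho}.
\end{gather*}
The only linear systems to be solved in computing these quantities have the
finite coefficient matrix $I-G_{\kappa\kappa}$. As is implicit in MG, we take
the constants $m$ and $\tilde m$ to be finite.

\begin{theorem}\label{thm:main}
Let $f:\Lambda\to\mathbb R$. If $\rho<1$ and \eqref{eq:drift} holds, then $w$
and $w'$ are well defined and finite, $M\le m$, and
\[
 |w-\uw|\le Hv+Mp,\qquad |w'-\uw'|\le s+\tilde m\,p,\qquad
 \|w'-\uw'\|\le\tilde m .
\]
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:comp} to the pairs $(f,\phi)$ and $(Dw,\psi)$,
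where
\[
 \phi=v+Me,\qquad \psi=\tilde v+M\tilde\nu+(\|\uw'\|+\tilde m)\,e .
\]

By \eqref{eq:drift} and $Ge\le e$, we have $|f|+G\phi\le\phi$ on $\beta$. Also
$M\le(1-\rho)m+\rho m=m$, so that on $K'$
\[
 |Nf|+H\phi\le|\uw|+Hv+mp\le M=\phi .
\]
The proposition gives $|w|\le\phi$ and $|w-\uw|\le H\phi=Hv+Mp$.

Next put $h=Dw$, so that $|h|\le|D|\phi=|D|v+M|D|e$. (This is finite on $\beta$
by \eqref{eq:drift}, and at $x\in K'$ because
$\sum_{y\in A^c}|D(x,y)|\phi(y)\le s(x)$.) By \eqref{eq:drift},
$|h|+G\psi\le\psi$ on $\beta$. Since $Nh-\uw'=ND(w-\uw)$,
\begin{equation}\label{eq:key}
 |Nh-\uw'|+H\psi\le N|D|H\phi+H\psi=s+\tilde m\,p .
\end{equation}
On $K'$ the right side is at most $(1-\rho)\tilde m+\rho\tilde m=\tilde m$, and
so $|Nh|+H\psi\le\|\uw'\|+\tilde m=\psi$ there. The proposition gives
$|w'-Nh|\le H\psi$. By \eqref{eq:key}, $|w'-\uw'|\le s+\tilde mp$, and we have
just seen that this is at most $\tilde m$ on $K'$.
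\end{proof}

\begin{remark}\label{rem:MG}
For $f\ge0$, Theorem~\ref{thm:main} gives Proposition~2 and Theorem~2 of MG. Our
$m$, $M$ and $\tilde m$ are their $m(f)$, $\max_{K'}\tilde w_2$ and
$\tilde m(f)$. The five terms of $s$ are their $a,\tilde a,b,\tilde b,c$, in that
order, and our last two inequalities are their (4.9) and
(4.8).\footnote{Some products in MG have mismatched dimensions. We read
$\mathcal I_iP_{i4}$ and $\mathcal I_2|f_2|$ as $\mathcal I_iP_{\kappa4}$ and
$\mathcal I_2|f_\kappa|$, in agreement with the hypothesis of their Theorem~2,
and similarly in their Theorem~1. The vector factor in $c$ and in the last term
of (4.9) is the exit probability $p$, as in their derivation.}
The two corrections are as follows.
\begin{enumerate}
\item[(i)] \emph{The step that exits $A$.} MG give each of $a$ and $\tilde a$
both as a path expectation and as a matrix product, and the two do not agree. By
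the Markov property, the expectation given for $a$ is our $N|D|Hv$, which on
$\kappa$ equals
\[
 (I-G_{\kappa\kappa})^{-1}
 \bigl(|D_{\kappa\kappa}|(Hv)_\kappa+|D_{\kappa A^c}|\,v_{A^c}\bigr).
\]
Their matrix product lacks the second summand. The same happens for $\tilde a$,
with $Me$ in place of $v$. We use the values of their expectations.

\item[(ii)] \emph{The step that re-enters $K$.} The first two inequalities in
\eqref{eq:drift} are (4.4) and (4.6) of MG. Their (4.7) has
$|D_{\beta\beta}|e$ where our third inequality has
$|D_{\beta\beta}|e+|D_{\beta K'}|e$. What their proof uses is the display after
(4.7), which does count this step and does not follow from (4.7). That display
implies $\nu_0\le\tilde\nu$ on $\beta$, where
$\nu_0=\sum_{n\ge0}G_{\beta\beta}^n|P'_{\beta S}(\theta_0)|e$. Now $\nu_0$,
extended by zero, satisfies our third inequality, and the bounds increase with
$\tilde\nu$. So Theorem~\ref{thm:main} also holds if that display is taken as
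the hypothesis on $\tilde\nu$.
\end{enumerate}
When $D_{\kappa A^c}=0$ and $D_{\beta K'}=0$, both corrections disappear and we
obtain the printed statement.
\end{remark}

\begin{remark}
Correction (ii) often costs only an additive constant. Suppose that $\tilde\nu$
satisfies (4.7) of MG, and that
$\sum_{y\in K'}|D(x,y)|\le L\sum_{y\in K}P(\theta_0,x,y)$ for $x\in\beta$. The
right side is $L(1_\beta-G1_\beta)(x)$, so $\tilde\nu+L1_\beta$ satisfies the
third inequality in \eqref{eq:drift}. Such an $L$ exists whenever only finitely
many states can jump into $K'$, because a transition probability that vanishes
at $\theta_0$ has derivative zero there.
\end{remark}

\section{Error Bounds for the Equilibrium Gradient}\label{sec:alpha}

The passage to $\alpha'(\theta_0)$ is the same as in MG. Let $q$ and $q'$ be the
restrictions to $\Lambda$ of row $z$ of $P(\theta_0)$ and $P'(\theta_0)$. Under
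their regularity assumption, the expected reward over a cycle and its derivative
are
\[
 w_z(f)=f(z)+qw,\qquad w'_z(f)=q'w+qw'.
\]
Define $\uw_z(f)$ and $\uw'_z(f)$ by the same formulas with $\uw$ and $\uw'$.
For $f\ge0$, Theorem~\ref{thm:main} and $N\le R$ give
\begin{align*}
 0\le w_z(f)-\uw_z(f)&\le q(Hv+Mp),\\
 |w'_z(f)-\uw'_z(f)|&\le|q'|(Hv+Mp)+q(s+\tilde mp).
\end{align*}
Differentiating \eqref{eq:ratio}, we get
\[
 \alpha'(\theta_0)=\frac{w'_z(r)-\alpha(\theta_0)\,w'_z(e)}{w_z(e)},\qquad
 \alpha(\theta_0)=\frac{w_z(r)}{w_z(e)} .
\]
The choices $f=r$ and $f=e$ enclose the four cycle quantities in intervals, and
the interval for $w_z(e)$ lies in $[1,\infty)$. Interval arithmetic then yields
the enclosure (5.5) of MG, with the corrections above.

Theorem~\ref{thm:main} does not require positive recurrence. It therefore
applies to the embedded chain of a Markov jump process, as in Section~6 of MG.
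The rewards there depend on $\theta$ through the jump rates, and their
derivatives, which may have either sign, are covered directly.

\section{Two Examples}\label{sec:examples}

We finish by showing that neither correction can be dropped. Take
$S=\{0,1,2\}$, $z=0$, $K=A=\{0,1\}$, $f=e$, and
\[
 P=\begin{bmatrix}0&1&0\\1-\xi&0&\xi\\1-\eta&\eta&0\end{bmatrix}.
\]
Then $\kappa=K'=\{1\}$ and $\beta=A^c=\{2\}$, and
\[
 w(1)=\frac{1+\xi}{1-\xi\eta},\qquad \uw(1)=1,\qquad \uw'(1)=0 .
\]
In both examples $\Theta=(0,1)$, $\theta_0=1/2$, and $\xi=\eta=1/2$ at
$\theta_0$. Thus $\rho=1/2$, and the choice $v(2)=1$ gives $m=M=3$. Since
$D_{\beta\beta}=0$, the printed hypotheses of MG hold with
$\tilde v=\tilde\nu=0$. Since $D_{\kappa\kappa}=0$ as well, their matrix formulas
give $a=\tilde a=b=\tilde b=c=0$. The printed bound therefore asserts that
$w'(1)=0$.

\subsection{A Parameter in the Exit Step}

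Let $\xi=\theta$ and $\eta=1/2$. Then
\[
 w'(1)=\frac{1+\eta}{(1-\xi\eta)^2}=\frac83 .
\]
Row $2$ of $P$ does not depend on $\theta$, so $\tilde v=\tilde\nu=0$ satisfy
even \eqref{eq:drift}. Hence correction (ii) alone does not repair the statement.
With correction (i), $s(1)=4$, and Theorem~\ref{thm:main} gives $|w'(1)|\le8$.

\subsection{A Parameter in the Return Step}

Let $\xi=1/2$ and $\eta=\theta$. Then
\[
 w'(1)=\frac{\xi(1+\xi)}{(1-\xi\eta)^2}=\frac43 .
\]
Row $1$ of $P$ does not depend on $\theta$, so $a=\tilde a=0$ under either
definition. Hence correction (i) alone does not repair the statement. Correction
(ii) requires $\tilde\nu(2)\ge1$. With $\tilde\nu(2)=1$ and $\tilde v=0$ we have
$s(1)=3/2$, and Theorem~\ref{thm:main} gives $|w'(1)|\le3$.

\end{document}
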